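# Sharp worst-case exponents for accelerated ADMM near the solution of a plane unilateral contact problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much extrapolation (GMRES, Anderson acceleration, momentum) can speed up the alternating direction method of multipliers (ADMM) for frictionless contact, once the contact set has been identified. Consider a homogeneous isotropic plane layer, a uniform mesh of size $h$ and a constant penalty $1\lesssim r\lesssim h^{-1}$. In exact arithmetic, the worst-case number of iterations needed to reduce the residual by the factor $h$ is
$$\min\{\max(r,h^{-1/3}),\,h^{-1/2}\},$$
up to a factor $h^{o(1)}$. Hence the optimal penalty of plain ADMM, of order $h^{-1/2}$, has the worst exponent, while a penalty computed on a fixed coarse mesh has the best one. The lower bound comes from one rough, mesh-dependent contact set, which serves for all $r$. The upper bound holds for every clamped polygonal body on quasi-uniform meshes. In three dimensions the lower bound persists, and a mesh-independent penalty needs at most $h^{-2/5-o(1)}$ iterations.

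**Keywords:** Linear elasticity, unilateral contact, ADMM, penalty parameter, GMRES, lower bound.

## 1 Introduction

In a unilateral contact problem, an elastic body must stay on one side of a rigid foundation. ADMM handles this constraint by alternating a linear elasticity solve and a nodewise projection. If the penalty $r$ is constant, one factorization serves for all iterations. Koko [6] selects $r^*=(\lambda_m\lambda_M)^{-1/2}$, where $\lambda_m$ and $\lambda_M$ are the extreme eigenvalues of the compliance of the contact boundary. To save work, the formula is evaluated on a coarse mesh and the value is reused on finer ones. The condition number $\kappa=\lambda_M/\lambda_m$ is of order $h^{-1}$. With $r^*$ computed on the current mesh, ADMM needs $O(\kappa^{1/2})$ iterations per digit, and this order is sharp for general problems, see [4, 5, 9].

A natural way to go faster with the same factorization is to extrapolate the iterates, see, e.g., [13, 14], and [7] for Uzawa iterations in contact. Zhang and White [14] observed that GMRES consistently reduces the count at $r^*$ to $O(\kappa^{1/4})$, and proved this under additional spectral assumptions. They also built a quadratic program on which $\kappa^{1/2}$ iterations remain necessary. In [15] they found that GMRES makes ADMM largely insensitive to the penalty. These results do not settle the case of contact, where the body prescribes the Hessian and the constraints act on single nodes.

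We show that neither $\kappa^{1/4}$ nor $\kappa^{1/2}$ is the answer for a plane elastic layer. We work near a strictly complementary solution, with a constant penalty $1\lesssim r\lesssim h^{-1}$, and count the iterations needed to reduce the residual by the factor $h$. The best worst-case count is $\kappa^{1/3+o(1)}$, and every fixed coarse-mesh penalty attains it. With the fine-mesh penalty $r^*$, no extrapolation improves the exponent $1/2$ of plain ADMM. We also find the exponent for all the other penalties in the range.

The main part of the paper is the lower bound. We juxtapose $O(|\log h|)$ periodic contact patterns. Their Bloch spectra form a comb of arcs around the point $1$, and wave packets force a successful residual polynomial to be small on the whole comb. A cube root is known to appear in conjugate gradient bounds when large eigenvalues are few [1, 11]. Our upper bound carries this effect over to the non-normal ADMM matrix by treating its resolvent as a meromorphic function, in the spirit of Nevanlinna [8].

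Section 2 describes the accelerated algorithm, and Section 3 studies the layer. The lower and upper bounds are proved in Sections 4 and 5. Section 6 draws the consequences for the choice of the penalty.

## 2 The model problem and accelerated ADMM algorithm

We consider a Lipschitz polyhedral elastic body in dimension $d=2,3$, clamped on a part of its boundary of positive measure. It is discretized by piecewise linear elements on shape-regular quasi-uniform meshes. As in [6], we use

- $\mathbf A$, the stiffness matrix of the elastic form $a(\cdot,\cdot)$;
- $\mathbf N$, which gives the normal displacements at the $m$ (unclamped) candidate contact nodes;
- $\mathbf M$, the diagonal boundary mass matrix;
- $\mathbf f$ and $\mathbf g$, the load and the gap.

Norms of boundary vectors and matrices come from the inner product $(x,y)=y^*\mathbf Mx$. We set
$$S=(\mathbf N\mathbf A^{-1}\mathbf N^\top\mathbf M)^{-1},\qquad R=(S-r)(S+r)^{-1}.$$
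The matrix $S$ is self-adjoint, with eigenvalues $1/\lambda_M=s_1\le\dots\le s_m=1/\lambda_m$.

We fix $c_0\in(0,1)$ and $\eta\in(0,1/10)$, and assume that
$$c_0\le r\le (c_0h)^{-1}.\tag{2.1}$$
The positive constants $c,C$, and those implied by $\asymp$, may depend on the body, the mesh regularity, $c_0$ and $\eta$. They do not depend on $h$, $r$ or the contact set. We always take $h$ small enough.

The eigenvalues satisfy
$$c\,j^{1/(d-1)}\le s_j\le Ch^{-1}.\tag{2.2}$$
Indeed, $(Sw,w)=\min\{a(\mathbf u,\mathbf u):\mathbf N\mathbf u=w\}$, and nodal extension by zero gives the upper bound. The trace and Korn inequalities give $s_1\ge c$. Next split the boundary $\Gamma$ into $O(j)$ regular pieces of diameter $O(j^{-1/(d-1)})$. If $\mathbf u$ has mean zero on each piece, then
$$\|\mathbf N\mathbf u\|^2\le Cj^{-1/(d-1)}\|\mathbf u\|_{H^{1/2}(\Gamma)}^2\le Cj^{-1/(d-1)}a(\mathbf u,\mathbf u),$$
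and the min-max principle completes the proof. By (2.1) and (2.2), the spectrum of $R$ lies in $[-\alpha_-,\alpha_+]$, where
$$\alpha_-=1-c/r,\qquad \alpha_+=1-crh,\qquad \tfrac12\le\alpha_\pm<1.\tag{2.3}$$
In particular $\|R\|\le1-ch$.

Let $\mathbf u^k,\mathbf p^k,\boldsymbol\lambda^k$ be the displacement, auxiliary unknown and multiplier of [6, Algorithm 2], and put $x^{k+1}=\boldsymbol\lambda^k+r(\mathbf N\mathbf u^{k+1}-\mathbf g)$. Then $\boldsymbol\lambda^k=(x^k)^+$ and $r\mathbf p^k-\boldsymbol\lambda^k=r\mathbf g-|x^k|$. Eliminating the displacement, one ADMM step becomes $x^{k+1}=T(x^k)$, with
$$T(x)=\tfrac12(x+R|x|)+r(S+r)^{-1}S(\mathbf N\mathbf A^{-1}\mathbf f-\mathbf g).$$

---

**Algorithm 1** Accelerated ADMM

**Initialization.** Choose $r$ and $x^0$.

**Iteration $k\ge0$.**

- **Step 1.** Compute $T(x^k)$.
- **Step 2.** Choose any $x^{k+1}$ in the affine hull of $x^0,\dots,x^k,T(x^0),\dots,T(x^k)$.

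---

We assume strict complementarity, that is, the fixed point $x^*$ has no zero entry. The matrix $J=\operatorname{diag}(\operatorname{sign}x^*)$ equals $+1$ on the contact set and $-1$ elsewhere, and we identify it with this set. Every $J$ occurs for every load, since the equation $T(x^*)=x^*$ can be solved for $\mathbf g$. Put
$$W=RJ.$$

In the orthant of $x^*$ the residual is $T(x)-x=\frac12(W-I)(x-x^*)$. As long as the iterates stay in this orthant, the $k$-th residual is therefore $q(W)v$. Here $v$ is the initial residual and
$$q\in\mathcal Q_k=\{\text{real polynomials of degree at most }k\text{ with }q(1)=1\}.$$
GMRES finds the best $q$, and Anderson acceleration with full memory is essentially equivalent to it [12]. For any rule invariant under scaling of the error, a given finite number of iterates can be kept in the orthant by scaling $v$ down.

The *worst-case local iteration count* $k_h(r)$ is the least $k$ such that
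$$\min_{q\in\mathcal Q_k}\|q(W)v\|\le h\|v\|\qquad\text{for all }J\text{ and all }v\in\mathbb R^m.$$

## 3 The elastic layer

Let $\Omega=(\mathbb R/\mathbb Z)^{d-1}\times(0,1)$ be homogeneous and isotropic, clamped on top, with the bottom as candidate contact surface. For $d=2$ we assume plane strain and use squares of side $h=1/n$ cut by parallel diagonals. For $d=3$ each cube is cut in the same way into six tetrahedra around a main diagonal. In this section $d=2$, so that $\mathbf M=hI$.

### 3.1 The symbol

Write $\langle\xi\rangle=1+\operatorname{dist}(\xi,2\pi h^{-1}\mathbb Z)$.

**Lemma 3.1** *There is a $2\pi/h$-periodic meromorphic function $s$ with $Se^{i\xi x}=s(\xi)e^{i\xi x}$ for $\xi\in2\pi\mathbb Z$. For real $\xi$ and complex $|\omega|\le c\langle\xi\rangle$, the value $s(\xi)$ is positive and*
$$s(\xi)\asymp\langle\xi\rangle,\qquad |s(\xi+\omega)-s(\xi)|\le C|\omega|.$$

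PROOF. Let $U$ be a piecewise linear vector field on the line $x_1=0$, vanishing at the top. Let $U_\xi$ be the finite element field with nodal values $e^{i\xi x_1}U$. Put $a_\xi(U,V)=h^{-1}a(U_\xi,(\overline V)_{-\xi})$, where the integral is taken over the column $(0,h)\times(0,1)$. This form is entire and periodic in $\xi$.

For real $\xi$, the energy density of $U_\xi$ is $h$-periodic in $x_1$. The Korn and Poincaré inequalities on the unit square then give
$$a_\xi(U,U)\asymp\|U'\|_{L^2}^2+\Big|\frac{e^{i\xi h}-1}{h}\Big|^2\|U\|_{L^2}^2\asymp\|U'\|_{L^2}^2+\langle\xi\rangle^2\|U\|_{L^2}^2 .$$
Let $\mathbf n^\top U$ be the normal component at the bottom, and define $1/s(\xi)=\mathbf n^\top a_\xi^{-1}\mathbf n$. By translation invariance, $s$ is the symbol of $S$. For real $\xi$ we have $s(\xi)=\min\{a_\xi(U,U):\mathbf n^\top U=1\}$. The one-dimensional trace inequality gives $s(\xi)\ge c\langle\xi\rangle$. A linear profile supported on a length $\asymp\langle\xi\rangle^{-1}$ gives the reverse bound.

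Replacing $\xi$ by $\xi+\omega$ multiplies the nodal values on $x_1=h$ by $e^{i\omega h}$. The change of the field has scaled energy at most $C|\omega|^2\|U\|_{L^2}^2$. Hence
$$a_{\xi+\omega}=a_\xi^{1/2}\big(I+O(|\omega|/\langle\xi\rangle)\big)a_\xi^{1/2},$$
and a Neumann series gives $s(\xi+\omega)=s(\xi)(1+O(|\omega|/\langle\xi\rangle))$. □

### 3.2 Periodic contact sets

On the infinite lattice $h\mathbb Z$, let $R$ denote the convolution with symbol $(s-r)/(s+r)$. Its kernel is summable.

A *band of frequency $\nu$ and size $\rho$* consists of a sign pattern $J_0$ on $h\mathbb Z$ of period $Lh$, a compact interval $\mathcal I$ of length $\nu$, and functions $z,e_0=1,e_1,\dots,e_{L-1}$ holomorphic on
$$\mathcal N=\{\xi\in\mathbb C:\operatorname{dist}(\xi,\mathcal I)\le2b\nu\}.$$
Here $b<1/4$ is a small fixed constant. We require that $\mathcal N\cap\mathbb R\subset(0,\pi/(Lh))$, that
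$$\sum_l|e_l|^2\le C,\qquad |1-z|\le C\rho,\qquad |z|\le1-ch\qquad\text{on }\mathcal N,\tag{3.1}$$
and that, for real $\xi\in\mathcal N$,
$$RJ_0\,\mathbf e_\xi=z(\xi)\,\mathbf e_\xi,\qquad \mathbf e_\xi(x)=\sum_{l=0}^{L-1}e_l(\xi)\,e^{i(\xi+2\pi l/(Lh))x}.$$
The *curve* of the band is the set $1-z(\mathcal I)$.

For $1\le\nu\le1/h$, Lemma 3.1 gives two bands with $L=1$ and $\mathcal I=[\nu,2\nu]$:

- the *contact band*, with $J_0=1$, $1-z=2r/(s+r)$ and $\rho=r/\nu$;
- the *free band*, with $J_0=-1$, $1-z=2s/(s+r)$ and $\rho=\nu/r$.

In both cases $1-|z|^2=4r\operatorname{Re}s/|s+r|^2\ge ch$. These curves are real segments. Isolated contact points produce curves close to circular arcs.

**Lemma 3.2 (lattice bands)** *For each $\sigma>0$ there is $\tau_0>0$ with the following property for small $h$. Let $J_0=1$ on $Lh\mathbb Z$ and $J_0=-1$ elsewhere. Suppose that $\rho=2/\sqrt L$ satisfies*
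$$\tfrac12h^{-\eta}\max(rh,1/r)\le\rho\le2\tau_0.\tag{3.2}$$
*Then $J_0$ has a band of size $\rho$ and frequency $\nu\asymp r\rho$. Its curve passes within $\sigma\rho/4$ of both $\rho e^{-i(\pi/2-\eta)}$ and $\rho e^{-i\pi/4}$.*

PROOF. Put $t=r/\sqrt L$ and $\mu(\xi)=s(\xi)/t$. By (3.2), $t\ge h^{-\eta}/4$ and $tLh\le4h^\eta$. Let $\xi_1$ be the first positive point where $\mu=\sqrt2$, and $\xi_0$ the last point before it where $\mu=2\sin\eta$. Set $\mathcal I=[\xi_0,\xi_1]$. Lemma 3.1 shows that $\xi_0$, $\xi_1$ and $\nu=\xi_1-\xi_0$ are all of order $t$. For small $b$, the real points of $\mathcal N$ lie in $(0,\pi/(Lh))$, and $\mu(\mathcal N)$ lies as close as we wish to $[2\sin\eta,\sqrt2]$.

In this proof, write $s_l=s(\xi+2\pi l/(Lh))$ and $R_l=(s_l-r)/(s_l+r)$. On the coefficients of $\mathbf e_\xi$, the operator $R$ acts as $\operatorname{diag}(R_l)$. The pattern $J_0$ acts as $2P-I$, where $P$ replaces each entry by the mean of all entries. Let $u_l=1/(R_l+z)$. Then $Ru=zJ_0u$ provided that
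$$\sum_l\frac{z-R_l}{z+R_l}=0,$$
and in that case $J_0u=Ru/z$ is an eigenvector of $RJ_0$ for the eigenvalue $z$.

Substitute $z=(1+\zeta)/(1-\zeta)$ and $\zeta=y/\sqrt L$. Since
$$\frac{z-R_l}{z+R_l}=\frac{r+\zeta s_l}{s_l+r\zeta}=\zeta+\frac{r(1-\zeta^2)}{s_l+r\zeta},$$
the condition becomes
$$\frac{y}{1-y^2/L}+\frac1{\mu+y}+\sum_{l=1}^{L-1}\frac t{s_l+ty}=0.\tag{3.3}$$
For $l\ge1$ and $\xi\in\mathcal N$ we have $|s_l|\ge c\min(l,L-l)/(Lh)$. For $|y|\le2$ the last sum is therefore $O(h^\eta|\log h|)$.

The function $y+1/(\mu+y)$ has the simple zero $y_0=-\mu/2+i\sqrt{1-\mu^2/4}$. By Rouché's theorem and the implicit function theorem, (3.3) has a solution holomorphic on $\mathcal N$, with
$$y=y_0+O(\rho^2+h^\eta|\log h|).$$
If $b$ and $\tau_0$ are small, then $\operatorname{Re}y\le-\eta/4$. Thus $1-|z|\ge c\rho\ge ch$ and $1-z=-\rho y(1+O(\rho))$. At the ends of $\mathcal I$, the number $-y_0$ equals $e^{-i(\pi/2-\eta)}$ and $e^{-i\pi/4}$. This proves the claim about the curve.

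The entries of the eigenvector are proportional to $(s_l-r)/(s_l+ty)$. The entry $l=0$ has modulus at least $c\sqrt L$. The squared moduli of the others sum to at most $C(L+(rLh)^2)\le CL$. Dividing by the entry $l=0$ gives (3.1). □

### 3.3 Wave packets

Fix a band, and let $[\xi_-,\xi_+]$ be $\mathcal I$ enlarged by $b\nu$ on each side. Suppose that $J$ coincides with $J_0$ on a patch $|x|\le\ell<1/2$ of $\mathbb R/\mathbb Z$, with the origin at a node and $\ell\nu\ge1$. Define
$$\chi(\xi)=\frac{(\xi-\xi_-)(\xi_+-\xi)}{\nu^2}\sqrt{\frac\ell\nu}\int_{\mathcal I}e^{-\ell(\xi-\xi')^2/\nu}\,d\xi' .$$
Then $0\le\chi\le C$ on $[\xi_-,\xi_+]$ and $\chi\ge c$ on $\mathcal I$. For $\phi$ holomorphic on $\mathcal N$, put
$$V[\phi](x)=\nu^{-1/2}\int_{\xi_-}^{\xi_+}\chi(\xi)\phi(\xi)\,\mathbf e_\xi(x)\,d\xi,\qquad x\in h\mathbb Z.$$
The Fourier supports of $V[\phi]$ and of its conjugate are disjoint. With $\|V\|^2=h\sum_x|V(x)|^2$, Parseval's identity gives
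$$\|V[1]\|\le C,\qquad \|\operatorname{Re}V[\phi]\|^2\ge\frac c\nu\int_{\mathcal I}|\phi|^2.\tag{3.4}$$
Let $\Pi V(x)=\sum_{j\in\mathbb Z}V(x+j)$ be the periodization. The next lemma shows that a packet hardly feels the contact set outside its patch.

**Lemma 3.3** *Let $\epsilon=h^{-C}e^{-c\ell\nu}\sup_{\mathcal N}|\phi|$. Then $\sum_{|x|>\ell}|V[\phi](x)|\le\epsilon$. Moreover, if $\Phi$ is holomorphic near the closed unit disc and $|\Phi|\le1$ on it, then*
$$\big\|\Phi(W)\,\Pi V[\phi]-\Pi V[(\Phi\circ z)\phi]\big\|\le\epsilon.$$

PROOF. For $|x|>\ell$, move the path of integration to the other three sides of the rectangle of height $b\nu/2$, in the half-plane where $e^{i\xi x}$ decays. On the horizontal side,
$$|\chi(\xi)e^{i\xi x}|\le Ce^{b^2\ell\nu/4-b\nu|x|/2}\le Ce^{-b\nu|x|/4}.$$
On the vertical sides, at distance $y$ from the real axis,
$$|\chi(\xi)e^{i\xi x}|\le C(y/\nu)\,e^{-3b^2\ell\nu/4}e^{-y|x|}.$$
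Hence $|V[\phi](x)|\le h^{-C}e^{-c\ell\nu}x^{-2}\sup|\phi|$, which proves the first claim.

We have $R\Pi=\Pi R$ and $RJ_0V[\phi]=V[z\phi]$. The difference $J\Pi V[\phi]-\Pi J_0V[\phi]$ involves only points with $|x|>\ell$. Thus $\|W\Pi V[\phi]-\Pi V[z\phi]\|\le2\epsilon$.

Apply this to $\phi/(\omega-z)$ with $|\omega|=1$. Both $1/(\omega-z)$ and $(\omega-W)^{-1}$ are bounded by $C/h$, so
$$\big\|(\omega-W)^{-1}\Pi V[\phi]-\Pi V[\phi/(\omega-z)]\big\|\le Ch^{-2}\epsilon .$$
Cauchy's formula on the unit circle gives the second claim, after increasing $C$ in the definition of $\epsilon$. □

## 4 Lower bound

### 4.1 Polynomials bounded on a comb

We use two classical facts, see [3, 10].

- *Beurling's estimate.* Let $u$ be continuous and subharmonic, with $0\le u\le A$, on the disc of center $w$ and radius $\varrho$. Suppose that a continuum comes within $\varrho'$ of $w$ and leaves the disc, and that $u$ vanishes on it. Then $u(w)\le CA(\varrho'/\varrho)^{1/2}$.
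- *The Bernstein–Walsh inequality.* Suppose that a polynomial $Q$ of degree at most $k$ is bounded by $1$ on a continuum of diameter at least $1/8$ which meets $\{|w|\le2\}$. Then $\log|Q(w)|\le k(C+\log^+|w|)$ for all $w$.

Put $\gamma=1-\eta$. For $0<2\delta\le\tau\le\tau_1$, define
$$G(w)=\tau_1^{-\gamma}(w+\delta)^{1/2}(w+\tau)^{\gamma-1/2}.$$
With principal branches, $|\arg G(w)|\le\gamma\pi/2$ for $\operatorname{Re}w\ge0$. Hence
$$cG(|w|)\le\operatorname{Re}G(w)\le|G(w)|\le G(|w|)\qquad(\operatorname{Re}w\ge0).\tag{4.1}$$

**Lemma 4.1** *There is $\sigma\in(0,1/20)$, depending only on $\eta$, with the following property. Let $E$ be a compact set containing $[\delta,\tau]$. Suppose that each $w$ with $\arg w=\pm(\pi/2-\eta)$ and $\tau<|w|<\tau_1$ lies within $\sigma|w|$ of a continuum in $E$ of diameter at least $|w|/4$. Then every polynomial $Q$ of degree at most $k$ with $|Q|\le1$ on $E$ satisfies*
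$$\log|Q(w)|\le CkG(|w|),\qquad w\in\mathbb C.$$

PROOF. By scaling, assume $\tau_1=1$. Set $u=k^{-1}\log^+|Q|$, $\tau'=\tau/\sigma$ and
$$A=\sup_w\frac{u(w)}{\max(|w|,\tau')^{\gamma}}<\infty .$$
By the maximum principle, the supremum may be restricted to $|w|\ge\tau'$.

We estimate $u$ on the two rays. For $|w|\ge1$, the Bernstein–Walsh inequality gives $u\le C|w|^\gamma$. Here we use $[\delta,\tau]$ if $\tau\ge1/2$, and otherwise the continuum provided at $|w|=1/2$. For $\tau<|w|<1$, we apply Beurling's estimate with $\varrho=|w|/10$. For $|w|\le\tau$, we use $u\le A(\tau')^\gamma$. Together,
$$u(w)\le C|w|^\gamma+C\sqrt\sigma A\big(|w|^\gamma+(\tau')^\gamma\big)+CA(\tau')^\gamma(\tau/|w|)^\gamma\tag{4.2}$$
on the rays, with $C$ independent of $\sigma$.

The rays bound two sectors of half-opening $\pi/2\pm\eta$. Let $\vartheta$ be the angle from the bisector of either sector. Since $\gamma(\pi/2+\eta)<\pi/2$, the harmonic functions $|w|^{\pm\gamma}\cos\gamma\vartheta$ are comparable to $|w|^{\pm\gamma}$ there. As $u$ grows logarithmically, the maximum principle extends (4.2) to all $w\ne0$, with a larger $C$.

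Taking $|w|\ge\tau'$, we get $A\le C+C(\sqrt\sigma+\sigma^\gamma)A$. For a small fixed $\sigma$ this gives $A\le C$, so $u(w)\le C(|w|+\tau)^\gamma$. This is the claim when $|w|+\delta\ge\tau/2$. Otherwise, Beurling's estimate for $[\delta,\tau]$ with $\varrho=\tau/2$ gives $u(w)\le C\tau^\gamma((|w|+\delta)/\tau)^{1/2}$. □

### 4.2 The slow contact set

Take $\sigma$ from Lemma 4.1, and then a small $\tau_0$ from Lemma 3.2. Consider the following $O(|\log h|)$ patterns:

- one copy of $J_0=1$ and one copy of $J_0=-1$ for each dyadic frequency $\nu=2^{-i}/h\in[1,1/h]$;
- the lattice pattern of Lemma 3.2 for each $L=\lceil(1+\sigma/4)^i\rceil\le1/h$, $i\ge0$.

Place them on disjoint patches of $\mathbb R/\mathbb Z$, centered at nodes, of half-length $\ell\ge c/|\log h|$. Set $J=-1$ at the remaining nodes. For $d=3$, extend $J$ constantly in the second horizontal direction. This contact set does not depend on $r$. Put
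$$K(r)=\min\{\max(r,h^{-1/3}),\,h^{-1/2}\}.$$

**Theorem 4.2 (lower bound)** *Consider the layer with $d=2$ or $3$, the contact set above and $h$ small enough. For every $r$ satisfying (2.1), there is a real vector $v\neq0$ such that*
$$\|q(W)v\|\ge h^{1/2}\|v\|\qquad\text{for all }q\in\mathcal Q_k,\quad k=\lfloor h^{2\eta}K(r)\rfloor .$$

PROOF. Let first $d=2$.

*Step 1: choice of the bands.* We choose $\delta,\tau,\tau_1$ and a family of bands, each on its own patch, so that
$$kG(0)\le C,\qquad\text{and for each band}\qquad \rho\le C\tau_1,\quad 1+kG(\rho)\le Ch^\eta\nu .\tag{4.3}$$
The parameters are as follows, with $C_1$ a large constant.

| Case | Penalty | $\delta$ | $\tau$ | $\tau_1$ |
|---|---|---|---|---|
| 1 | $r\le h^{-1/3-\eta}$ | $C_1rh$ | $rh^{1/3+\eta}$ | $\tau$ |
| 2 | $h^{-1/3-\eta}<r\le h^{-1/2}$ | $C_1rh$ | $h^{-1-\eta}r^{-3}$ | $\tau_0$ |
| 3 | $r>h^{-1/2}$ | $h^{-\eta}/r$ | $\min(2rh^{1-\eta},\tau_0)$ | $\tau_0$ |

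In all cases $2\delta\le\tau\le\tau_1\le1$ and $\tau\ge h$.

In Cases 1 and 2 we take the dyadic contact bands with $cr/\tau\le\nu\le1/h$. In Case 3 we take the dyadic free bands with $cr\delta\le\nu\le Cr\tau$, noting that $Cr\tau\le1/h$ when $\tau_0$ is small. By Lemma 3.1 and continuity, the curves of these bands cover $[\delta,\tau]$.

If $\tau<\tau_1$, we add the lattice bands with $\tau/2\le\rho\le2\tau_0$. In that event the table gives $\tau\ge h^{-\eta}\max(rh,1/r)$, so (3.2) holds and $L\le1/h$. Each number in $(\tau,\tau_0)$ is within relative distance $\sigma/2$ of one of these sizes.

Let $E$ be the union of the chosen curves and of their complex conjugates. By Lemma 3.2, $E$ satisfies the assumptions of Lemma 4.1. The bound $\rho\le C\tau_1$ is clear, and we check the rest of (4.3).

- In Case 1, $k\le h^{-1/3+\eta}$ and $G(0)\le Ch^{1/3-\eta/2}$. Every band has $G(\rho)\le C$ and $\nu\ge ch^{-1/3-\eta}$.
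- In Case 2, $k\le h^{2\eta}r$ and $G(0)\le Ch^{-\eta}\sqrt{\delta\tau}\le Ch^{-3\eta/2}/r$. With $\bar\rho=\max(\rho,\tau)$, every band has $G(\rho)\le Ch^{-\eta}\bar\rho$ and $\nu\ge cr\bar\rho\ge ch^{-\eta}$. For the contact bands this uses $r/\tau\ge r\tau$.
- In Case 3, $k\le h^{2\eta-1/2}$ and $G(0)\le Ch^{-\eta}\sqrt{\delta\tau}\le Ch^{1/2-2\eta}$. Every band has $\rho\ge c\delta$ and $\nu\asymp r\rho$. Since $G(\rho)\le(1+\rho/\delta)G(0)$, we get $1+kG(\rho)\le C\rho/\delta\le Ch^\eta\nu$.

*Step 2: the initial residual.* Index the chosen bands by $j$, and let $\Pi_j$ be the periodization centered on the $j$-th patch. With $C_2$ a large constant, set
$$F(z)=e^{-C_2kG(1-z)},\qquad v=F(W)\operatorname{Re}\sum_j\Pi_jV_j[1/(F\circ z_j)].$$
The matrix $F(W)$ is real, so $v$ is real.

Let $q$ be a real polynomial of degree at most $k$, normalized for the moment by $\max_{w\in E}|q(1-w)|=1$. Lemma 4.1 and (4.1) give $|qF|\le1$ on the closed unit disc. Together with (3.1) and (4.3), they also give
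$$|q(1)|\le C,\qquad |q\circ z_j|+|1/(F\circ z_j)|\le2e^{CkG(\rho_j)}\le e^{Ch^\eta\nu_j}\quad\text{on }\mathcal N_j.\tag{4.4}$$
Since $\ell\ge c/|\log h|$ and $\nu_j\ge ch^{-\eta}$, the error $\epsilon$ of Lemma 3.3 for these amplitudes is smaller than any power of $h$. That lemma, applied with $\Phi=qF$, yields
$$q(W)v=\operatorname{Re}\sum_j\Pi_jV_j[q\circ z_j]+O(h^2).$$
For $q=1$, this and (3.4) give $\|v\|\le C|\log h|$. For general $q$, we restrict the identity to the $j$-th patch. The tails of all packets are negligible, so (3.4) gives
$$\|q(W)v\|\ge c\Big(\frac1{\nu_j}\int_{\mathcal I_j}|q\circ z_j|^2\Big)^{1/2}-O(h^2)\qquad\text{for every }j.\tag{4.5}$$

*Step 3: conclusion.* Since $q$ is real, there are $j$ and $\xi^*\in\mathcal I_j$ with $|q(z_j(\xi^*))|=1$. The function $\log^+|q\circ z_j|$ vanishes on $\mathcal I_j$. It is at most $Ck$ on $\mathcal N_j$, by (4.4) and $\rho_j\le C\tau_1$. Beurling's estimate gives $|q\circ z_j|\le C$ within distance $b\nu_j/k^2$ of $\mathcal I_j$. Cauchy's inequality then gives $|(q\circ z_j)'|\le Ck^2/\nu_j$ on $\mathcal I_j$.

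Thus $|q\circ z_j|\ge1/2$ on a subinterval of length $c\nu_j/k^2$, and (4.5) yields
$$\|q(W)v\|\ge c/k\ge c'|q(1)|/k .$$
The inequality between the outer terms is homogeneous in $q$, so it holds on $\mathcal Q_k$. It implies $v\ne0$. As $k\le h^{2\eta-1/2}$ and $\|v\|\le C|\log h|$, the theorem follows for $d=2$.

For $d=3$, consider boundary vectors that are constant in the second horizontal direction. By uniqueness, their extensions of least energy are constant in that direction too. By isotropy, these extensions are the plane strain fields of the two-dimensional mesh. Such vectors therefore form an invariant subspace, on which $W$ and the norm are those of the case $d=2$. □

## 5 Convergence

We return to a general body and use only (2.1)–(2.3). The following lemma is a resolvent version of the disc-and-interval enclosure of [15, Lemma 12]. It rests on the same fact, that eigenvectors of non-real eigenvalues are $J$-neutral [2].

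**Lemma 5.1** *Let $R'$ be self-adjoint with spectrum in $[-\alpha,\alpha']$, where $\alpha,\alpha'\in[0,1]$. If $z\notin\mathbb R$ and $\alpha\alpha'<|z|^2\le9$, then*
$$\|(z-R'J)^{-1}\|\le\frac C{|\operatorname{Im}z|\,(|z|^2-\alpha\alpha')}.$$

PROOF. We have $z-R'J=(zJ-R')J$. Let $\|u\|=1$ and $e=\|R'u-zJu\|$. Taking imaginary parts gives $|(Ju,u)|\le e/|\operatorname{Im}z|$, hence $|(R'u,u)|\le6e/|\operatorname{Im}z|$. From $(R'+\alpha)(R'-\alpha')\le0$ we get $\|R'u\|^2\le\alpha\alpha'+|(R'u,u)|$. Finally $|z|^2\le\|R'u\|^2+4e$. Therefore $|z|^2-\alpha\alpha'\le Ce/|\operatorname{Im}z|$. □

We pass from polynomials to resolvents by duality. For a real invertible matrix $Y$, let $\varepsilon$ be the distance from $I$ to the complex span of $Y,\dots,Y^k$. Taking real parts shows that it is attained with real coefficients. If $\varepsilon>0$, the Hahn–Banach theorem gives a functional $\Lambda$ of norm one that vanishes on this span, with $\Lambda(I)=\varepsilon$. The rational function $\varphi(y)=\Lambda(Y(y-Y)^{-1})$ satisfies
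$$\varphi(0)=-\varepsilon,\qquad\varphi(y)=O(|y|^{-k-1})\ \text{at }\infty,\qquad|\varphi(y)|\le\|Y\|\,\|(y-Y)^{-1}\|.\tag{5.1}$$

**Theorem 5.2 (upper bound)** *For the bodies and meshes of Section 2, every $J$ and every $r$ satisfying (2.1), there is $q\in\mathcal Q_k$ with $\|q(W)\|\le h$ and*
$$k\le Ch^{-\eta}\min\big\{\max(r^{d-1},h^{-(d-1)/(2d-1)}),\,h^{-1/2}\big\}.$$

PROOF. *Step 1: the bound $h^{-1/2}$.* This step uses only the extreme eigenvalues. Let $\alpha=\max(\alpha_-,\alpha_+)$ and $\Sigma_0=[-\alpha,\alpha]\cup\{|z|^2\le\alpha_-\alpha_+\}$. The relation
$$\Psi+\frac1\Psi=\frac{2(z+\alpha_-\alpha_+/z)}{\alpha_-+\alpha_+}$$
defines a conformal map $\Psi$ from the exterior of $\Sigma_0$ onto that of the unit disc. Since $(1-\alpha_-)(1-\alpha_+)\ge ch$, we have $\log\Psi(1)\ge ch^{1/2}$.

The curve $|\Psi|=\Psi(1)^{1/2}$ lies in $|z|\le3$, at distance at least $ch$ from $\Sigma_0$. On it, either $|z|\ge\alpha+ch/2$ or $|\operatorname{Im}z|\ge ch/2$. Thus $\|W\|\le\alpha$ or Lemma 5.1 gives $\|(z-W)^{-1}\|\le Ch^{-2}$. The same two facts show that the spectrum of $W$ lies in $\Sigma_0$.

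Take $Y=I-W$ in (5.1) and apply the maximum principle to $\varphi(1-z)\Psi(z)^{k+1}$ outside the curve. We get $\varepsilon\le Ch^{-2}\exp(-ckh^{1/2})$. Hence the degree $Ch^{-1/2}|\log h|$ suffices.

*Step 2: comparison at each scale.* We may now assume $r\le h^{-1/2}$. Set
$$t=\max(r,h^{-1/(2d-1)}),\qquad\delta=crh,\qquad\tau=\frac r{100\,t},\qquad Y=I-W^2,$$
and let $\varepsilon,\varphi$ refer to this $Y$. The ratio $\tau/\delta$ tends to infinity. By (2.3), if $c$ is small, then $\|(y-Y)^{-1}\|\le1/\delta$ for $|y|\le8\delta$.

Fix a small angle $\beta>0$. For $\rho=8\delta,16\delta,\dots$ not exceeding $\tau$, and for $\rho=\infty$, define domains $U_\rho$ and compact subsets $U'_\rho$ of the Riemann sphere by
$$U_\rho=\{\rho/2<|y|<4\rho,\ |\arg y|>\beta/8\},\qquad U'_\rho=\{\rho\le|y|\le2\rho,\ |\arg y|\ge\beta/4\},$$
$$U_\infty=\{|y|>\tau/8\},\qquad U'_\infty=\{|y|\ge\tau/2\}.$$

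For finite $\rho$, let $R'$ be obtained from $R$ by replacing with $1$ the eigenvalues below $-1+8\rho$. They come from $s_j\le Cr\rho$. Put $Y'=I-(R'J)^2$ and $z^2=1-y$, so that $y-Y'=(R'J-z)(R'J+z)$. On $U_\rho$ we have $|z|^2\ge1-4\rho$, and either $|\operatorname{Im}z|\ge c\rho$ or $|z|\ge1+c\rho$. Lemma 5.1 or $\|R'\|\le1$ gives $\|(y-Y')^{-1}\|\le h^{-C}$.

For $\rho=\infty$, replace with $1$ the eigenvalues below $1-\tau/32$. They come from $s_j\le Ct$. Then $\|Y'\|\le\tau/16$, and the same resolvent bound holds on $U_\infty$.

By (2.2), the rank of $Y-Y'$ is at most
$$D_\rho=C\big(1+(r\rho)^{d-1}\big),\qquad D_\infty=Ct^{d-1}.$$
The matrix $X=I-(Y-Y')(y-Y')^{-1}$ has at most $D_\rho$ singular values above $1$, and they are at most $h^{-C}$. Put $\Delta=\det X$. Then $\|\Delta X^{-1}\|$ is the product of all singular values but the smallest. Since $y-Y=X(y-Y')$, we obtain
$$|\Delta|+|\Delta\varphi|\le h^{-CD_\rho}\quad\text{on }U_\rho.$$
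For finite $\rho$, we have $\|(\rho+Y)^{-1}\|\le1/\rho$. Exchanging $Y$ and $Y'$ therefore gives $|\Delta(-\rho)|\ge h^{CD_\rho}$. For $\rho=\infty$, we have $\Delta(\infty)=1$.

In the variable $\hat y=y/\rho$, or $\hat y=\tau/y$ for $\rho=\infty$, the domain $U_\rho$ is fixed and simply connected. Map it onto a disc. Jensen's formula bounds the number of zeros of $\Delta$ in a smaller disc, and Harnack's inequality applies after dividing them out. We obtain at most $CD_\rho|\log h|$ points $\hat y_i$ such that
$$\log|\varphi|\le CD_\rho|\log h|+\sum_i\log^+\frac1{|\hat y-\hat y_i|}\quad\text{on }U'_\rho.\tag{5.2}$$
These points include the poles of $\varphi$ in $U'_\rho$, with multiplicity.

*Step 3: summation over the scales.* Let $\Sigma$ be the closed lens $|\arg((y-\delta)/(\tau-y))|\le\beta$. Its exterior and its boundary are covered by $\{|y|\le8\delta\}$ and the sets $U'_\rho$. The function
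$$\psi(y)=\Big(\frac{\delta-y}{\tau-y}\Big)^{\gamma'},\qquad\gamma'=\frac\pi{2(\pi-\beta)}\in(\tfrac12,1),$$
maps the exterior onto the right half-plane. It satisfies $\psi(\infty)=1$ and $\psi(0)=\theta:=(\delta/\tau)^{\gamma'}$. The Green function and the harmonic measure with pole $y=0$ are
$$\mathcal G(y)=\log\Big|\frac{\psi(y)+\theta}{\psi(y)-\theta}\Big|,\qquad d\omega=\frac{\theta\,|d\psi|}{\pi(\theta^2+|\psi|^2)}.$$
In particular $\mathcal G(\infty)\ge2\theta$. By the Poisson–Jensen formula and (5.1),
$$\log\varepsilon\le-2k\theta+\int_{\partial\Sigma}\log|\varphi|\,d\omega+\sum_{\text{poles }y\notin\Sigma}\mathcal G(y).\tag{5.3}$$

For $|y|\ge8\delta$ we have $|\psi(y)|/\theta\ge\big(7\min(|y|,\tau)/(16\delta)\big)^{\gamma'}>1.8$. Put $m_\rho=(\delta/\rho)^{\gamma'}$ and $m_\infty=\theta$. It follows that $\mathcal G\le Cm_\rho$ on $U'_\rho\setminus\Sigma$ and that $\omega(U'_\rho)\le Cm_\rho$.

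The formula for $\omega$ also shows that the part of $U'_\rho$ in a disc of radius $\varrho\le1$, in the variable $\hat y$, has measure at most $h^{-C}\varrho^{1/2}$. Hence each logarithm in the sum (5.2) has integral over $U'_\rho$ at most
$$\int_0^\infty\min(Cm_\rho,\,h^{-C}e^{-x/2})\,dx\le Cm_\rho|\log h|.$$
Substituting in (5.3), and using $\gamma'<1$ and $r\tau\le t$, we get
$$\log\varepsilon\le-2k\theta+C|\log h|^2\Big(1+\sum_\rho D_\rho m_\rho\Big)\le-2k\theta+C|\log h|^2(1+t^{d-1}\theta).$$
Thus $\varepsilon\le h$ once $k\ge C|\log h|^2(\theta^{-1}+t^{d-1})$.

Choose $\beta$ so that $\gamma'\le(1+\eta)/2$. Since $t^{2d-1}\ge1/h$,
$$\theta^{-1}\le Ch^{-\eta/2}(ht)^{-1/2}\le Ch^{-\eta/2}t^{d-1}.$$
A polynomial of degree $k$ in $Y$ with constant term $1$ is a polynomial of $\mathcal Q_{2k}$ in $W$. Hence the degree $Ch^{-\eta}t^{d-1}$ suffices. □

## 6 Penalty parameter selection

Since $\eta$ is arbitrary, Theorems 4.2 and 5.2 give the following result.

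**Corollary 6.1 (sharp exponents)** *For the plane layer, uniformly for $r$ in the range (2.1),*
$$k_h(r)=h^{o(1)}\min\{\max(r,h^{-1/3}),\,h^{-1/2}\}\qquad(h\to0).$$
*For the three-dimensional layer, the right-hand side is a lower bound. In that case $k_h(r)=h^{-1/2+o(1)}$ when $r\ge ch^{-1/2}$, and $k_h(r)\le h^{-2/5-o(1)}$ when $r\le h^{-1/5}$.*

For the layer, $s_1\asymp1$ and $s_m\asymp h^{-1}$, so $r^*\asymp h^{-1/2}$. At this penalty, $\|W\|=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, which is the factor displayed in [6, Corollary 4.3]. Plain ADMM has the iteration matrix $(I+W)/2$. It therefore reaches the tolerance $h$ in $O(h^{-1/2}|\log h|)$ iterations. By Corollary 6.1, no extrapolation improves this worst-case exponent at $r^*$, in either dimension.

If the same formula is evaluated on a fixed coarse mesh, as in the experiments of [6], the penalty does not depend on $h$. GMRES then needs at most $h^{-1/3-o(1)}$ local iterations for every plane body of Section 2 and every contact set. Tuning $r$ within (2.1) by sampling, even with knowledge of the obstacle, cannot lower this exponent in the worst case over initial residuals, because the contact set of Theorem 4.2 is the same for all $r$.

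## 7 Conclusion

For a plane elastic layer, we have found the worst-case local exponent of accelerated ADMM for every constant penalty between the extreme boundary stiffnesses. It equals $1/3$ for $r\le h^{-1/3}$, and it has risen to its largest value $1/2$ at the penalty which is optimal without acceleration.

The results assume exact arithmetic and an identified contact set. The slow example is rough at the scale of the mesh, so smooth obstacles may allow faster convergence. In three dimensions we have only shown that the best exponent lies between $1/3$ and $2/5$.
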